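# Liftings of Markov Chains for Planar Tilings: A Square-Root Speedup in Relaxation Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifting adds momentum to a reversible Markov chain without changing its flows, and can at best reduce its relaxation time to about the square root. Hayes and Sinclair asked whether efficiently implementable liftings exist for the classical chains on matchings. We construct one for uniform perfect matchings of the hexagonal and square lattices, that is, for lozenge and domino tilings. On every finite region, within each flip class (which contains all tilings when the region is simply connected), it attains the full square-root speedup over the heat-bath form of the Luby–Randall–Sinclair chain. For lozenge tilings of a region of width $w$ the relaxation time is $O(w)$, whereas the original chain needs $\Omega(w^2)$ on a regular hexagon. A step of either chain updates one parity class of particles. On every region, no process with steps of this kind beats ours by more than a constant factor. The lifting is a form of over-relaxation, and its analysis rests on a discrete Bochner inequality. Our bounds concern decay of correlations and convergence from a warm start, not the worst-case mixing time.

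## 1 Introduction

### 1.1 Background and motivation

Many Markov chains used in sampling are slow because they diffuse, taking about $w^2$ steps to carry information over a distance $w$. Diaconis, Holmes and Neal [8] showed that on a path this can be cured by doubling the state space and letting the walk remember its direction. Chen, Lovász and Pak [6] called such constructions *liftings* and showed that the gain is at most about a square root. Their optimal lifting is built from global information, and they asked whether lifting can speed up actual sampling algorithms.

Hayes and Sinclair [14] gave the first positive example, a random walk on a tree guided by approximate leaf counts. Their lifting has an upward and a downward copy of the tree. Its performance is governed by the *crossing flow*, the imbalance between the upward and downward flows at a state. They conjectured that the approach extends to other chains with a notion of direction, and named chains for matchings as prime candidates.

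In this paper we treat the chains of Luby, Randall and Sinclair [16] for perfect matchings of planar lattices. These have a direction, since a matching is encoded by a height function that can move up or down. Unlike a walk on a tree, however, they have many interacting slow modes, and momentum must be supplied to all of them at once. The heights are also discrete and subject to hard constraints, so the methods available for smooth convex potentials do not apply.

The simplest case is a regular hexagon of side $L$. Its lozenge tilings correspond to $L\times L$ arrays $(x_{ij})$ of integers in $[0,L]$ that increase weakly along rows and columns. If the entries with $i+j$ of one parity are fixed, each remaining entry ranges independently over an interval $[a,b]$. The *heat-bath chain* picks a parity at random and resamples the corresponding entries uniformly from their intervals. Its relaxation time is $\Omega(L^2)$.

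Now alternate the two parities and, instead of resampling an entry, *reflect* it:
$$x\mapsto a+b-x .$$
This preserves the uniform distribution. It also resembles the leapfrog scheme for a wave equation, with the offset of $x$ from the middle of its interval acting as a velocity. The dynamics is deterministic and nonlinear, and one might expect the nonlinearity to destroy the momentum within a few steps. We show that it does not.

### 1.2 Results

Take any finite region of the hexagonal or square lattice, and any class of at least two tilings connected by flips. Such tilings are encoded by particles, called *beads*, which play the role of the array entries above. Let $\gamma$ be the spectral gap of the Luby–Randall–Sinclair *tower chain*, run in continuous time. Our chain updates the two parity classes of beads alternately. Each updated bead is reflected, except that with probability $\rho$ it is resampled.

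Our main result (Theorem 4.1) is that this chain has relaxation time at most
$$\big\lceil 100\,(1/\rho+\rho/\gamma)\big\rceil .$$
For $\rho=\sqrt\gamma$ this is $O(1/\sqrt\gamma)$, with an absolute constant. A reversible chain that updates one parity class per step has relaxation time at least $1/(4\gamma)$, and any stationary process of this kind has relaxation time at least $1/(2\sqrt\gamma)$ (Proposition 4.5). So the speedup is a full square root, and is optimal among such processes, on every region.

For lozenge tilings whose beads lie in $w$ consecutive columns, the choice $\rho=2/(w+1)$ gives relaxation time at most $100(w+1)$, whatever the shape of the boundary. For domino tilings of the $2L\times 2L$ square, the choice $\rho=1/L$ and a theorem of Laslier and Toninelli [15] give $L^{1+o(1)}$.

The proof applies to any system of integer particles satisfying three local conditions. The main condition is that the analogue of the Hayes–Sinclair crossing flow is *monotone* in the configuration. It need not be small. This gives a checkable criterion for a square-root speedup, of the kind conjectured in [14].

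The result has two limitations. First, it improves the rate of decorrelation, the variance of time averages and convergence from a warm start, but not the known mixing time from a worst-case start. Second, tilings can also be sampled exactly by algebraic methods [18, 23], and we do not claim to outperform those. The gain is over the known local Markov chains.

### 1.3 Related work

The tower chain was introduced in [16]. Wilson [24] determined its spectral gap for lozenge tilings of a hexagon, and proved a lower bound of order $w^{-2}$ for general simply connected regions. The heat-bath form appears in [5, 15], and our bead coordinates follow [15]. The monotonicity in Lemma 2.1 is the property behind the coupling arguments of these papers. What is new is its use to control a non-reversible chain.

Over-relaxation was proposed for Gaussian measures by Adler [1], and extended to other models by Creutz [7] and Neal [17], among others. The Gaussian case reduces to linear algebra. We know of no earlier proof of a square-root speedup for over-relaxation in a discrete interacting model, or for any local chain on tilings. The reflections themselves are the Bender–Knuth involutions [2], also studied as piecewise-linear toggles [12]. Their product may be viewed as a classical substitute for the product of two reflections in Szegedy's quantum walk [19].

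The auxiliary functional in our proof is modeled on the hypocoercivity method of Dolbeault, Mouhot and Schmeiser [9]. Cao, Lu and Wang [4] and Eberle and Lörler [10] combined hypocoercivity with Bochner's formula to obtain square-root speedups for diffusions. Recent work treats lifted walks on abelian groups [11] and persistent Metropolis chains [25]. Discrete Bochner identities based on commuting moves were used by Boudou, Caputo, Dai Pra and Posta [3] to bound gaps of reversible chains.

For the tree problem of [14], Golowich, Moitra and Rohatgi [13] have shown that nearly quadratic time is necessary when the counts have constant relative error. In the positive direction, Wang [22] samples linear extensions of an $n$-element poset in time $O(n^2\log n)$, using directed runs of adjacent transpositions.

## 2 Preliminaries

### 2.1 Markov chains, liftings and relaxation times

**Markov chains.** Throughout, $\Omega$ is finite and $\pi$ is the uniform distribution on it. Inner products and norms are those of $L^2(\pi)$. The *flow* of a chain with transition matrix $P$ and stationary distribution $\pi$ is $Q(x,y)=\pi(x)P(x,y)$.

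**Liftings.** A chain on $\widehat\Omega$ with stationary flow $\widehat Q$ is a *lifting* of this chain if there is a map $f:\widehat\Omega\to\Omega$ such that
$$Q(x,y)=\sum_{f(\hat x)=x,\ f(\hat y)=y}\widehat Q(\hat x,\hat y)\qquad\text{for all }x,y\in\Omega. \tag{1}$$
Our liftings carry a clock and are therefore periodic. This is harmless, as we observe only their projections to $\Omega$.

**Relaxation times.** For a stationary process $(X_t)$ on $\Omega$, let $t_{\rm rel}$ be the least positive integer $T$ such that
$$\big|\mathrm{Corr}\big(g(X_0),g'(X_t)\big)\big|\le 2^{-\lfloor t/T\rfloor}$$
for all $t\ge 0$ and all non-constant $g,g'$. For a lifted chain we apply this definition to its projection. For a reversible chain on $\Omega$ it agrees, up to constant factors, with the inverse of the absolute spectral gap. Summing the correlations shows that the average of $g$ over $N$ steps has variance at most $4t_{\rm rel}\mathrm{Var}(g)/N$.

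### 2.2 Tilings and the tower chain

**Framework.** Let $V=V_0\cup V_1$ be a finite set of *beads*, divided into two disjoint parity classes. Let $\Omega\subset\mathbb Z^V$ be finite, with $|\Omega|\ge2$. A *move* changes one coordinate while staying in $\Omega$, and its *length* is the size of the change. We call $\Omega$ a *bead system* if moves connect it and the following conditions hold.

**(B1)** In each state $x$, the positions available to bead $p$ form an integer interval $[a_p(x),b_p(x)]$. For each $s\in\{0,1\}$, the states that agree with $x$ outside $V_s$ form the product of these intervals over $p\in V_s$. We call this product an *$s$-box*.

**(B2)** If two different beads can each move up from $x$, by given amounts, then the state in which both have moved lies in $\Omega$. The same holds for downward moves.

**(B3)** The quantity $\Delta(x)=\sum_p\big(a_p(x)+b_p(x)-2x_p\big)$ does not increase under an upward move.

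Note that $\Delta(x)$ is the number of upward moves from $x$ minus the number of downward moves. It is our counterpart of the crossing flow in [14].

By (B2), an upward move of one bead cannot decrease $a_p$ or $b_p$ for any other bead $p$. Condition (B3) then says that if bead $q$ moves up by $h$, taking $x$ to $y$, the nonnegative increments satisfy
$$\sum_{p\ne q}\big[a_p(y)-a_p(x)+b_p(y)-b_p(x)\big]\le 2h. \tag{2}$$

**Tilings.** Both lattices can be drawn on the vertex set $\mathbb Z^2$ as follows. Each vertical line $\{k\}\times\mathbb Z$ is a path, which we call a *rail*. *Column* $k$ consists of *rungs* indexed by $z\in\mathbb Z$, where rung $z$ joins $(k-1,\ell(z))$ to $(k,r(z))$ and
$$(\ell(z),r(z))=\begin{cases}(2z,\ 2z+1)&\text{in the hexagonal lattice,}\\ (2\lceil z/2\rceil,\ 2\lfloor z/2\rfloor+1)&\text{in the square lattice.}\end{cases}$$
Left ends of rungs are at even heights and right ends at odd heights. Each face lies between two consecutive rungs of a column.

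A *region* is a finite induced subgraph $G$. Its perfect matchings are the lozenge or domino tilings of the dual region. A *flip* exchanges the matched and unmatched edges around a face on which they alternate. A *flip class* is a connected component of the set of perfect matchings under flips. When the dual region is simply connected, all tilings form a single class [20].

**Lemma 2.1.** *Every flip class with at least two elements is a bead system. Its beads are the matched rungs, and $V_s$ consists of those in columns of parity $s$.*

*Proof.* Call a maximal path of $G$ within a rail a *segment*. The ends of the matched rungs cut each segment into pieces with an even number of vertices, and so these rungs determine the matching. Consecutive ends on a segment therefore have heights of opposite parity. In other words, their beads alternate between the two columns adjacent to the rail.

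Fix a matching in the class and name its beads. Let $\Omega^*$ be the set of $x\in\mathbb Z^V$ with the following property: when each bead $p$ is placed on rung $x_p$ of its own column, every end stays in its segment, and the strict order of the ends on each segment is preserved. Since ends keep their parity, the pieces remain even. So the elements of $\Omega^*$ encode distinct perfect matchings. Flips are exactly the moves of length one, and hence the flip class is a connected component $\Omega$ of $\Omega^*$.

The set $\Omega^*$ is defined by constraints of two kinds. Those of the first kind confine a coordinate to an interval. Those of the second come from consecutive ends on a segment, and have the form $\phi(x_p)<\phi'(x_q)$, where $\phi,\phi'\in\{\ell,r\}$ and $p,q$ lie in adjacent columns. As $\ell$ and $r$ are nondecreasing, (B1) follows. Each constraint is also preserved by coordinatewise maxima and minima, which gives (B2).

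For (B3) it suffices to prove (2) when a bead $q$, in column $k$ say, moves up by one. Suppose that its right end moves from $(k,i)$ to $(k,i+2)$, and let $Z$ be the set of rungs in column $k+1$ with left end $(k,i+1)$. In column $k+1$, only the beads $p$ and $p'$ directly below and above $q$ on its segment are affected, if they exist. The interval of $p$ can only gain positions in $Z$, and that of $p'$ can only lose positions in $Z$.

No $z\in Z$ is both gained and lost. Otherwise the right end $v$ of rung $z$ would lie in the same segment as the right ends of both $p$ and $p'$. By alternation, some bead of column $k+2$ has an end $v'$ between those two ends. Since $p$ can occupy $z$ after the move, $v$ lies below $v'$. Since $p'$ could occupy $z$ before the move, $v$ lies above $v'$. This is a contradiction.

Thus column $k+1$ contributes at most $|Z|$ to (2), and contributes nothing if the right end of $q$ stays put. The same argument applies on the left. In the hexagonal lattice both ends of $q$ move, and $|Z|=1$ on each side. In the square lattice exactly one end moves, and $|Z|=2$. The total is at most 2 in both cases. □

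**The tower chain.** In this continuous-time chain, each move of length $h$ occurs at rate $1/(2h)$. Moves of this kind, with rates inversely proportional to their length, were introduced in [16]. The generator is $-M$, where
$$M=M_0+M_1,\qquad M_s=\sum_{p\in V_s}M_p,\qquad (M_pu)(x)=\frac12\sum_{y}\frac{u(x)-u(y)}{|x_p-y_p|},$$
and $y$ ranges over the states reached from $x$ by a move of $p$. These operators are self-adjoint and positive semidefinite. The kernel of $M$ consists of the constants. We write $\gamma$ for its least positive eigenvalue, and $M^{-1}$ for its inverse on functions of mean zero.

Let $E_s$ be the operator that averages over $s$-boxes. The *heat-bath chain* $\mathcal H$ has transition matrix $\frac12(E_0+E_1)$.

## 3 The lifted chain

Fix a bead system and a parameter $\rho\in(0,1]$. The construction has three steps. The first two define the sampler, and the third identifies it with a lifting of $\mathcal H$.

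**Step 1: Reflect the beads.** Let $K_s$ be the following transition matrix on $\Omega$. Independently for each $p\in V_s$, with probability $1-\rho$ replace $x_p$ by $a_p(x)+b_p(x)-x_p$. With the remaining probability $\rho$, replace $x_p$ by a uniform point of $[a_p(x),b_p(x)]$. By (B1), $K_s$ is symmetric and preserves each $s$-box.

**Step 2: Alternate the parities.** The chain $\widehat{\mathcal M}$ has state space $\Omega\times\{0,1\}$. From $(x,s)$ it draws $y$ from $K_s(x,\cdot)$ and moves to $(y,1-s)$. The uniform distribution is stationary, and $\widehat{\mathcal M}$ is a two-copy lifting of the reversible chain $\frac12(K_0+K_1)$. For tilings, a step takes a constant number of local operations per bead.

**Step 3: Pass through a random intermediate state.** Define $\widehat{\mathcal H}$ by splitting each step of $\widehat{\mathcal M}$ in two. From $(x,s)$, draw $y$ as above, draw $z$ independently and uniformly from the $s$-box of $x$, and move to a new state $(z,y,s)$. From there, move to $(y,1-s)$. Project $(x,s)$ to $x$, and $(z,y,s)$ to $z$.

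The weights $\frac14\pi(x)$ on $(x,s)$ and $\frac14\pi(z)E_s(z,y)$ on $(z,y,s)$ are stationary, because $K_s$ is doubly stochastic on each box. For each $s$, each of the two half-steps projects to the flow $\frac14\pi(x)E_s(x,x')$. Summing these four flows gives (1), so $\widehat{\mathcal H}$ is a lifting of $\mathcal H$. In a simulation the intermediate state can simply be skipped.

## 4 Analysis of the lifted chain

We now prove the main result. By Lemma 2.1, it covers lozenge and domino tilings of every finite region.

**Theorem 4.1.** *For any bead system and any $\rho\in(0,1]$, let $T=\lceil100(1/\rho+\rho/\gamma)\rceil$. Every product of $T$ factors alternating between $K_0$ and $K_1$ has norm at most $\frac12$ on functions of mean zero. Consequently,*
$$t_{\rm rel}(\widehat{\mathcal M})\le T\qquad\text{and}\qquad t_{\rm rel}(\widehat{\mathcal H})\le 2T .$$
*Moreover, if $\widehat{\mathcal M}$ is started with a fixed parity from a distribution bounded by $\beta\pi$, then its projection is within total variation distance $\frac12\sqrt\beta\,2^{-\lfloor t/T\rfloor}$ of $\pi$ after $t$ steps.*

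*Proof.* The resampling in $K_s$ damps a function $g$ only through its component $g-E_sg$, which may be very small. We will show that the reflections prevent this component from staying small for more than about $1/\sqrt\gamma$ steps. The argument uses three lemmas. The first describes a single parity class.

**Lemma 4.2.** *For each $s$ there are orthogonal projections $P_s,R_s$, commuting with $M_s$ and $K_s$, such that $E_s+P_s+R_s=I$ and:*

1. *on the range of $E_s$, we have $M_s=0$ and $K_s=I$;*
2. *on the range of $P_s$, we have $M_s=I$ and $K_s=-(1-\rho)I$;*
3. *on the range of $R_s$, we have $M_s\ge\frac32I$ and $\|K_s\|\le1-\rho$.*

*In addition, $\gamma\le1$.*

*Proof.* Consider one bead on an interval $[a,b]$. Let $\varphi_0,\dots,\varphi_{b-a}$ be the orthogonal polynomials for the uniform distribution on this interval. For $i\ge1$, dividing $z^i-y^i$ by $z-y$ gives
$$M_p\,z^i=\frac12\sum_{m=0}^{i-1}z^{\,i-1-m}\Big(\sum_{y=a}^{z-1}y^m-\sum_{y=z+1}^{b}y^m\Big).$$
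The bracket is a polynomial in $z$ with leading term $2z^{m+1}/(m+1)$. Hence $M_pz^i$ has degree $i$ and leading coefficient $H_i=1+\frac12+\dots+\frac1i$. Since $M_p$ is self-adjoint, $M_p\varphi_i=H_i\varphi_i$, where $H_0=0$. (The continuous version of this fact goes back to Tuck [21].)

Reflection multiplies $\varphi_i$ by $(-1)^i$, and resampling annihilates it when $i\ge1$. So the update of a single bead multiplies $\varphi_i$ by $(1-\rho)(-1)^i$ for $i\ge1$.

On each $s$-box, the products $\prod_{p\in V_s}\varphi_{i_p}(x_p)$ form an orthogonal basis of common eigenfunctions of $M_s$ and $K_s$. The eigenvalue of $M_s$ is $\sum_pH_{i_p}$. It equals 0 if $\sum_p i_p=0$, equals 1 if $\sum_p i_p=1$, and is at least $\frac32$ otherwise. These three cases define $E_s$, $P_s$ and $R_s$.

Finally, $u=\sum_{p\in V_s}x_p$ is non-constant for some $s$. It satisfies $M_{1-s}u=0$ and $M_su=u-E_su$. Thus $\langle u,Mu\rangle\le\mathrm{Var}(u)$, and so $\gamma\le1$. □

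The range of $P_s$ consists of functions that are linear in the offsets of the beads from their midpoints. These act as momenta, and reflection reverses them exactly. The range of $R_s$ contains the nonlinear terms. The next lemma, which is the heart of the proof, bounds those terms with a constant that does not depend on the system.

**Lemma 4.3 (Bochner inequality).** *For every function $u$,*
$$2\langle M_0u,M_1u\rangle\ge-\langle u,Mu\rangle. \tag{3}$$
*Consequently $\|R_sM_su\|\le\sqrt3\,\|Mu\|$ for $s=0,1$.*

*Proof.* Regard each upward move as a directed edge $e=(x\to y)$. Let $h_e$ be its length and $j_e=(u(y)-u(x))/h_e$ its slope. Then
$$2(M_pu)(x)=\sum_{e\text{ into }x}j_e-\sum_{e\text{ out of }x}j_e,\qquad 2|\Omega|\,\langle u,Mu\rangle=\sum_eh_ej_e^2, \tag{4}$$
where the first two sums are over moves of $p$.

Fix distinct beads $p,q$. By (4), $4|\Omega|\langle M_pu,M_qu\rangle$ is a sum of terms $\pm j_ej_{e'}$, one for each $p$-edge $e$ and $q$-edge $e'$ meeting at a state. The sign is positive if both edges enter that state or both leave it, and negative otherwise.

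We group these terms into *rectangles*. A rectangle consists of four states $x,x^p,x^q,x^{pq}$ of $\Omega$, obtained from $x$ by raising $p$ by some $h$, raising $q$ by some $h'$, or doing both. Let $j_1,j_2$ be the slopes of its $p$-edges out of $x$ and $x^q$. Let $j_1',j_2'$ be the slopes of its $q$-edges out of $x$ and $x^p$. Its four corners contribute
$$j_1j_1'-j_1j_2'-j_2j_1'+j_2j_2'=(j_2-j_1)(j_2'-j_1')=\frac{\big(u(x^{pq})-u(x^p)-u(x^q)+u(x)\big)^2}{hh'}\ \ge\ 0 .$$

By (B2), every term with a positive sign belongs to exactly one rectangle. Every term with a negative sign belongs to at most one. The terms left over come from pairs of consecutive upward moves that cannot be made in the opposite order. Call such pairs *dependent*. We have shown that
$$4|\Omega|\,\langle M_pu,M_qu\rangle\ \ge\ -\sum j_ej_{e'}, \tag{5}$$
where the sum is over dependent pairs consisting of a $p$-edge and a $q$-edge.

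Now let $e=(x\to y)$ be a move of $q$. A move of $p$ that follows $e$ is dependent on it exactly when it ends above $b_p(x)$. There are $b_p(y)-b_p(x)$ such moves. A move of $p$ that precedes $e$ is dependent on it exactly when it starts below $a_p(y)$. There are $a_p(y)-a_p(x)$ of these. By (2), each edge $e$ therefore lies in at most $2h_e$ dependent pairs.

Sum (5) over $p\in V_0$ and $q\in V_1$, and use $j_ej_{e'}\le\frac12(j_e^2+j_{e'}^2)$. This gives
$$4|\Omega|\,\langle M_0u,M_1u\rangle\ \ge\ -\sum_eh_ej_e^2=-2|\Omega|\,\langle u,Mu\rangle,$$
which is (3).

Expanding $\|Mu\|^2$ and applying (3), we obtain
$$\|Mu\|^2\ \ge\ \sum_{s}\big\langle u,(M_s^2-M_s)u\big\rangle\ \ge\ \frac13\sum_s\|R_sM_su\|^2 .$$
The last step uses Lemma 4.2: the polynomial $\lambda^2-\lambda$ vanishes at 0 and 1, and is at least $\lambda^2/3$ for $\lambda\ge\frac32$. □

For a function $g$ of mean zero, define
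$$\Psi_s(g)=\langle g,M_sM^{-1}g\rangle,\qquad\text{so that}\qquad\Psi_0(g)+\Psi_1(g)=\|g\|^2. \tag{6}$$
The third lemma says that $K_s$ reverses the sign of $\Psi_s$, up to an error controlled by the component of $g$ that $K_s$ damps.

**Lemma 4.4.** *Let $\kappa=4+\rho/\sqrt\gamma$. For every $g$ of mean zero and each $s$,*
$$|\Psi_s(g)|\le\frac{2}{\sqrt\gamma}\,\|g\|^2\qquad\text{and}\qquad|\Psi_s(g)+\Psi_s(K_sg)|\le\kappa\,\|g\|\,\|g-E_sg\| .$$

*Proof.* Suppose first that $E_sv=0$, and put $u=M^{-1}v$. Since $I-E_s\le M_s\le M$,
$$\langle v,u\rangle=\langle v,(I-E_s)u\rangle\le\|v\|\,\langle u,Mu\rangle^{1/2}=\|v\|\,\langle v,u\rangle^{1/2}.$$
Hence
$$\|M^{-1/2}v\|\le\|v\|\qquad\text{whenever }E_sv=0. \tag{7}$$

Write $g=g^E+g^P+g^R$ according to the projections of Lemma 4.2. All three components have mean zero. Let $D=\|g-E_sg\|$, so that $D^2=\|g^P\|^2+\|g^R\|^2$. By Lemma 4.2,
$$\Psi_s(g)=\langle g^P,M^{-1}g\rangle+\langle g^R,R_sM_sM^{-1}g\rangle .$$
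By (7), the first term is at most $\gamma^{-1/2}\|g^P\|\,\|g\|$ in absolute value. By Lemma 4.3, the second is at most $\sqrt3\,\|g^R\|\,\|g\|$. Since $\gamma\le1$ and $\|g^P\|+\sqrt3\|g^R\|\le2D\le2\|g\|$, the first claim follows.

For the second claim, write $\Psi_s(g)=\langle g^P,M^{-1}g^E\rangle+\theta(g)$, where
$$\theta(g)=\langle g^P,M^{-1}(g^P+g^R)\rangle+\langle g^R,R_sM_sM^{-1}g\rangle .$$
Applying (7) to both $g^P$ and $g^P+g^R$, we get
$$|\theta(g)|\le\|g^P\|D+\sqrt3\,\|g^R\|\,\|g\|\le2D\|g\|.$$
The operator $K_s$ fixes $g^E$, multiplies $g^P$ by $-(1-\rho)$, and increases neither $D$ nor $\|g\|$. Therefore
$$\Psi_s(g)+\Psi_s(K_sg)=\rho\,\langle g^P,M^{-1}g^E\rangle+\theta(g)+\theta(K_sg).$$
By (7), the first term is at most $\rho\gamma^{-1/2}D\|g\|$ in absolute value. Each of the other two is at most $2D\|g\|$. □

We can now finish the proof of Theorem 4.1. Let $g_0$ have mean zero, let $s_0,s_1,\dots$ alternate, and set $g_{t+1}=K_{s_t}g_t$. Write
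$$G_t=\|g_t\|,\qquad D_t=\|g_t-E_{s_t}g_t\|,\qquad\psi_t=\Psi_{s_t}(g_t).$$
By Lemma 4.2,
$$G_t^2-G_{t+1}^2\ \ge\ \big(1-(1-\rho)^2\big)D_t^2\ \ge\ \rho D_t^2. \tag{8}$$
Since $s_{t+1}=1-s_t$, identity (6) gives $\psi_{t+1}=G_{t+1}^2-\Psi_{s_t}(g_{t+1})$. Lemma 4.4 and (8) then yield
$$\psi_{t+1}-\psi_t\ \ge\ G_{t+1}^2-\kappa G_tD_t\ \ge\ G_{t+1}^2-\frac12G_t^2-\frac{\kappa^2}{2\rho}\big(G_t^2-G_{t+1}^2\big).$$

Sum over $0\le t<T$. By Lemma 4.4 the left side totals at most $4\gamma^{-1/2}G_0^2$. Since $G_t$ is nonincreasing, the right side totals at least
$$\frac T2G_T^2-\frac12G_0^2-\frac{\kappa^2}{2\rho}G_0^2 .$$
Substituting for $\kappa$ and rearranging, we obtain
$$T\,G_T^2\ \le\ \Big(1+\frac{16}{\sqrt\gamma}+\frac{16}{\rho}+\frac\rho\gamma\Big)G_0^2\ \le\ 25\Big(\frac1\rho+\frac\rho\gamma\Big)G_0^2 ,$$
where we used $1\le1/\rho$ and $2/\sqrt\gamma\le1/\rho+\rho/\gamma$. By the choice of $T$, this gives $G_T\le\frac12G_0$.

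It follows that an alternating product of $t$ factors has norm at most $2^{-\lfloor t/T\rfloor}$ on functions of mean zero. Conditioning on the initial parity gives the bound on $t_{\rm rel}(\widehat{\mathcal M})$. Taking $g_0$ to be the initial density minus one, which has norm at most $\sqrt\beta$, gives the total variation bound.

Finally, consider $\widehat{\mathcal H}$. Given the trajectory of $\widehat{\mathcal M}$, the intermediate states are independent, and the one following $(x,s)$ satisfies $\mathbb E\,g(z)=(E_sg)(x)$. Each $E_s$ is a contraction, and $t$ steps of $\widehat{\mathcal H}$ span at least $\lfloor t/2\rfloor$ steps of $\widehat{\mathcal M}$. Hence $t_{\rm rel}(\widehat{\mathcal H})\le2T$. □

For $\rho=\sqrt\gamma$ the theorem gives $T=\lceil200/\sqrt\gamma\rceil$. The next statement, a version of the square-root barrier of [6, 10], shows that this is optimal up to the constant. It also shows that, for this $\rho$, $t_{\rm rel}(\widehat{\mathcal H})=O\big(\sqrt{t_{\rm rel}(\mathcal H)}\big)$.

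**Proposition 4.5.** *Let $(X_t)$ be a stationary process on a bead system, with uniform marginals, such that each step changes beads of at most one parity. Then $t_{\rm rel}\ge1/(2\sqrt\gamma)$. If $(X_t)$ is a reversible Markov chain, then $t_{\rm rel}\ge1/(4\gamma)$.*

*Proof.* Take $g$ with $Mg=\gamma g$ and $\|g\|=1$, and let $d=\big(\sum_s(g-E_sg)^2\big)^{1/2}$. Then $\|d\|^2\le\langle g,Mg\rangle=\gamma$. A step within an $s$-box leaves $E_sg$ unchanged, so
$$|g(X_{t+1})-g(X_t)|\le d(X_t)+d(X_{t+1}).$$
By the triangle inequality, $g(X_t)-g(X_0)$ has $L^2$ norm at most $2t\sqrt\gamma$. The correlation of $g(X_0)$ and $g(X_t)$ is therefore at least $1-2t^2\gamma$, which proves the first claim.

In the reversible case, taking $t=1$ shows that the second eigenvalue is at least $1-2\gamma$. If $\gamma\le\frac12$, some function then has correlation at least $(1-2\gamma)^t\ge1-2t\gamma$ at time $t$, which proves the second claim. If $\gamma>\frac12$ the claim is trivial. □

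It remains to supply explicit values of $\gamma$. For simply connected regions the following bound is due to Wilson [24]. Inequality (5) gives a short proof for every flip class.

**Proposition 4.6.** *For a flip class of at least two lozenge tilings whose beads lie in $w$ consecutive columns,*
$$\gamma\ \ge\ 1-\cos\frac{\pi}{w+1}\ \ge\ \frac4{(w+1)^2}.$$
*Hence $t_{\rm rel}(\widehat{\mathcal M})\le100(w+1)$ when $\rho=2/(w+1)$.*

*Proof.* Let $M^{(k)}$ be the sum of $M_p$ over the beads in column $k$, and let $\mathcal E_k=\langle u,M^{(k)}u\rangle$. As in Lemma 4.2, the nonzero eigenvalues of $M^{(k)}$ are at least 1, so $\|M^{(k)}u\|^2\ge\mathcal E_k$.

Columns at distance two or more have no dependent pairs, so by (5) they give nonnegative cross terms in $\|Mu\|^2$. By the proof of Lemma 2.1, an edge $e$ forms at most $h_e$ dependent pairs with each adjacent column. Combining (4), (5) and the Cauchy–Schwarz inequality gives
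$$\langle M^{(k)}u,M^{(k+1)}u\rangle\ge-\tfrac12\sqrt{\mathcal E_k\mathcal E_{k+1}} .$$
The adjacency matrix of a path on $w$ vertices has largest eigenvalue $2\cos(\pi/(w+1))$. Therefore
$$\|Mu\|^2\ \ge\ \sum_k\mathcal E_k-\sum_k\sqrt{\mathcal E_k\mathcal E_{k+1}}\ \ge\ \Big(1-\cos\frac\pi{w+1}\Big)\langle u,Mu\rangle .$$
Taking $u$ to be an eigenfunction for $\gamma$ gives the bound on $\gamma$. The last claim follows from Theorem 4.1. □

On a regular hexagon $\gamma=\Theta(w^{-2})$ [24]. So there the heat-bath chain has relaxation time $\Omega(w^2)$, and its lifting has relaxation time $\Theta(w)$.

For domino tilings of the $2L\times2L$ square, Laslier and Toninelli [15] prove that the chain performing each possible flip at rate 1 mixes in time $L^{2+o(1)}$. Its gap is therefore at least $L^{-2-o(1)}$. The tower chain performs each flip at rate $\frac12$, so $\gamma\ge L^{-2-o(1)}$ as well. Theorem 4.1 with $\rho=1/L$ then gives $t_{\rm rel}(\widehat{\mathcal M})\le L^{1+o(1)}$.

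## 5 Conclusions and future work

A standard Markov chain on perfect matchings admits a local lifting that attains the square-root limit for relaxation time, on every finite region of two lattices. The lifting uses no symmetry of the region, and needs no global information beyond the choice of $\rho$. The analysis uses only the product structure of the parity classes, the commutation of moves, and the monotonicity of the crossing flow.

The main open question is the mixing time from a worst-case start. For lozenge tilings we conjecture that $O(w\log n)$ steps suffice, where $n$ is the number of tiles. This would probably require an entropy version of Lemma 4.3.

A second question concerns the chain of [16] for Eulerian orientations, which do not have the determinantal structure of dimers. There the natural blocks are not products of intervals, so a substitute for reflection is needed. Finally, Proposition 4.5 limits the number of parallel steps, but not the number of single-bead updates. A lifting that moves one bead at a time might relax with less total work than ours.

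## References

1. S. L. Adler. Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Physical Review D* **23** (1981), pp. 2901–2904.
2. E. A. Bender and D. E. Knuth. Enumeration of plane partitions. *J. Combinatorial Theory A* **13** (1972), pp. 40–54.
3. A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Functional Analysis* **232** (2006), pp. 222–258.
4. Y. Cao, J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Archive for Rational Mechanics and Analysis* **247** (2023), article 90.
5. P. Caputo, F. Martinelli and F. L. Toninelli. Mixing times of monotone surfaces and SOS interfaces: a mean curvature approach. *Communications in Mathematical Physics* **311** (2012), pp. 157–189.
6. F. Chen, L. Lovász and I. Pak. Lifting Markov chains to speed up mixing. *Proc. ACM STOC*, 1999, pp. 275–281.
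7. M. Creutz. Overrelaxation and Monte Carlo simulation. *Physical Review D* **36** (1987), pp. 515–519.
8. P. Diaconis, S. Holmes and R. Neal. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability* **10** (2000), pp. 726–752.
9. J. Dolbeault, C. Mouhot and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Transactions of the AMS* **367** (2015), pp. 3807–3828.
10. A. Eberle and F. Lörler. Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041, 2024.
11. A. Eberle and F. Lörler. Relaxation times of non-reversible Markov processes. arXiv:2607.10801, 2026.
12. D. Einstein and J. Propp. Combinatorial, piecewise-linear, and birational homomesy for products of two chains. *Algebraic Combinatorics* **4** (2021), pp. 201–224.
13. N. Golowich, A. Moitra and D. Rohatgi. The power of test-time training for approximate sampling. arXiv:2606.11437, 2026.
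14. T. P. Hayes and A. Sinclair. Liftings of tree-structured Markov chains. *Proc. APPROX-RANDOM*, 2010, pp. 602–616.
15. B. Laslier and F. L. Toninelli. How quickly can we sample a uniform domino tiling of the $2L\times2L$ square via Glauber dynamics? *Probability Theory and Related Fields* **161** (2015), pp. 509–559.
16. M. Luby, D. Randall and A. Sinclair. Markov chain algorithms for planar lattice structures. *SIAM Journal on Computing* **31** (2001), pp. 167–192.
17. R. M. Neal. Suppressing random walks in Markov chain Monte Carlo using ordered overrelaxation. In *Learning in Graphical Models*, Kluwer, 1998, pp. 205–228.
18. J. Propp. Generalized domino-shuffling. *Theoretical Computer Science* **303** (2003), pp. 267–301.
19. M. Szegedy. Quantum speed-up of Markov chain based algorithms. *Proc. IEEE FOCS*, 2004, pp. 32–41.
20. W. P. Thurston. Conway's tiling groups. *American Mathematical Monthly* **97** (1990), pp. 757–773.
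21. E. O. Tuck. Some methods for flows past blunt slender bodies. *J. Fluid Mechanics* **18** (1964), pp. 619–635.
22. H. Wang. Optimal mixing of random-to-random shuffling on linear extensions. arXiv:2611.19829, 2026.
23. D. B. Wilson. Determinant algorithms for random planar structures. *Proc. ACM-SIAM SODA*, 1997, pp. 258–267.
24. D. B. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. *Annals of Applied Probability* **14** (2004), pp. 274–325.
25. Flow Poincaré inequalities for non-reversible Markov chains and application to persistent Metropolis chains. Preprint, arXiv:2612.14512, 2026.
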